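# Elastic Strain Shape Gradients Need Not Have a Lipschitz Limit, Even for Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hetzel and Starke obtain the shape gradient for the $L^{p^*}$ norm of the elastic strain as the Lagrange multiplier of an $L^p$ approximation of the shape tensor by symmetric tensors, where $1/p+1/p^*=1$. They suggest the limit $p\to1$ as a route to Lipschitz deformations. We ask whether this limit is Lipschitz when all data are smooth, and show that it need not be. For their Poisson model problem we construct a planar $C^\infty$ domain and a $C^\infty$ right-hand side for which the multipliers converge to the unique steepest descent direction for the $L^\infty$ norm of the strain. The normal component of this direction has an $r\log r$ singularity, and the $L^{p^*}$ norms of the gradients of the multipliers grow at least like $\log p^*$. The example yields, in every dimension $d\ge2$, a smooth problem without any Lipschitz steepest descent direction for the $L^\infty$ strain norm.

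## 1. Introduction

A shape gradient depends on the norm in which deformations are measured; see the survey [1]. Since admissible shapes are usually generated by bi-Lipschitz maps, Deckelnick, Herbert and Hinze [7] proposed steepest descent in $W^{1,\infty}$, for which a convergence theory is now available [8]. Starke [15] approached these directions through a constrained $L^p$ approximation of the shape tensor of Laurain and Sturm [13]. Hetzel and Starke [10] added a symmetry constraint, which replaces the full gradient $\nabla\theta$ in the norm by the strain $\varepsilon(\theta)$. In [10, Remark 3.7] the limit $p\to1$ of the symmetric formulation is again associated with the $W^{1,\infty}$ topology.

Bounded strain does not imply Lipschitz continuity, as the classical field $\log|x|\,x^\perp$ with $x^\perp=(-x_2,x_1)$ shows. This does not settle the matter, because a steepest descent direction is a very special field. It is extremal for a load which acts only on the boundary and only in the normal direction, and this load is smooth if the data are. For $p=2$ the shape gradient is then smooth up to the boundary. It is therefore natural to ask: *for smooth data, is the limit of the elastic strain shape gradients Lipschitz, at least in its normal component?* We show that the answer is no.

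The limit problem also occurs in structural optimization. It belongs to the class studied by Bouchitté and Buttazzo [5], and with the Frobenius norm it is the displacement formulation of free material design treated by Bołbotowski and Lewiński [4]. There, as in the theory of Michell trusses [6], existence is proved among continuous fields with bounded strain, and the loads may be measures. We are not aware of an earlier example in which a smooth load on a smooth domain forces every optimal displacement to be non-Lipschitz. Singular minimizers of related convex problems were recently found in [3, 16] by designing a suitable integrand. Here the integrand is prescribed, and so is the condition of vanishing tangential load.

Our construction uses an Airy function, as is customary for planar minimal stress problems (cf. [14]). We first find a homogeneous solution, in the spirit of Aronsson's separable solutions [2]. Its boundary load is a polynomial, although its rotation is unbounded. The main difficulty is to close up the domain, since the boundary has to be a smooth closed line of principal stress. We achieve this by changing the degree of homogeneity slowly across scales. The exact solution comes from the Cauchy–Kovalevskaya theorem, which was used to produce singular solutions of other equations in [17].

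Section 2 recalls the shape tensor formulation and states the main theorem. The homogeneous solution is found in Section 3 and continued to a bounded smooth domain in Section 4. Section 5 completes the proof, and Section 6 treats higher dimensions.

## 2. Shape tensor formulation and the limit problem for $p=1$

Let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain with outer normal $n$, and let $f\in C_c^\infty(\mathbb R^d)$. As in the examples of [10], we consider
$$J(\Omega)=\int_\Omega j(u_\Omega)\,dx,\qquad j(u)=u/2 .$$
The state and the adjoint state $u_\Omega,y_\Omega\in H^1_0(\Omega)$ solve $-\Delta u_\Omega=f$ and $\Delta y_\Omega=1/2$. With the shape tensor
$$K=(\nabla u_\Omega\cdot\nabla y_\Omega)I-\nabla y_\Omega\otimes\nabla u_\Omega-\nabla u_\Omega\otimes\nabla y_\Omega ,$$
the shape derivative is
$$J'(\Omega)[\chi]=(K,\varepsilon(\chi))+(f\nabla y_\Omega,\chi)+(j(u_\Omega),\operatorname{div}\chi)=-\langle\partial_nu_\Omega\,\partial_ny_\Omega,\chi\cdot n\rangle .\tag{1}$$
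Here $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are the pairings on $\Omega$ and $\partial\Omega$. The second expression follows from $\operatorname{div}K=f\nabla y_\Omega-\nabla j(u_\Omega)$. Matrices carry the Frobenius norm.

Assume the compatibility condition that $J'(\Omega)$ vanishes on the rigid body modes. Let $\Theta^q$ be the space of all $\chi\in W^{1,q}(\Omega;\mathbb R^d)$ for which $\chi$ and the skew-symmetric part of $\nabla\chi$ have mean zero. Korn's inequality (see [11]) states that $\|\chi\|_{W^{1,q}}\le C_q\|\varepsilon(\chi)\|_{L^q}$ on $\Theta^q$ for $1<q<\infty$.

The admissible symmetric tensors form the affine space
$$\Sigma^p=\{T\in L^p(\Omega;\mathbb S^{d\times d}):\ J'(\Omega)[\chi]=(K-T,\varepsilon(\chi))\text{ for all }\chi\in C^\infty(\overline\Omega;\mathbb R^d)\}.$$
For $1<p\le2$, the best approximation $S_p\in\Sigma^p$ to $K$ and its multiplier $\theta_p\in\Theta^{p^*}$ are related by $\varepsilon(\theta_p)=|S_p-K|^{p-2}(S_p-K)$; see [10, Section 3]. Equivalently, $\theta_p$ is the unique solution of
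$$\frac1{p^*}\|\varepsilon(\chi)\|_{L^{p^*}}^{p^*}+J'(\Omega)[\chi]\to\min,\qquad\chi\in\Theta^{p^*},\tag{2}$$
and we only use this characterization. For $p=1$, the steepest descent directions are the solutions of
$$J'(\Omega)[\chi]\to\min,\qquad\chi\in\Theta^2,\quad\|\varepsilon(\chi)\|_{L^\infty}\le1 .\tag{3}$$

**Theorem 2.1.** *Let $k\in\mathbb N$. There are a bounded simply connected $C^\infty$ domain $\Omega\subset\mathbb R^2$, whose boundary contains $\Gamma=[0,1]\times\{0\}$, and a function $f\in C_c^\infty(\mathbb R^2)$ such that the compatibility condition and the following statements hold.*

*(a) Problem (3) has exactly one solution $\theta_1$. As $p\to1$, $\theta_p\to\theta_1$ in $W^{1,q}(\Omega;\mathbb R^2)$ for every $q<\infty$.*

*(b) With a constant $c_*>0$,*
$$\theta_1(x)=\theta_1(0)+c_*\log|x|\,x^\perp+O(|x|)\qquad\text{as }x\to0\text{ in }\overline\Omega .\tag{4}$$
*In particular, $\theta_1\cdot n$ is not Lipschitz on $\Gamma$.*

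*(c) There is $c_1>0$ such that $\|\nabla\theta_p\|_{L^{p^*}(\Omega)}\ge c_1\log p^*$ for all $p$ sufficiently close to $1$.*

*(d) $K$ has exactly one $L^1$ best approximation $S_1\in\Sigma^1$, and $S_1\in C^k(\overline\Omega;\mathbb S^{2\times2})$.*

The proof needs some preparation and is completed in Section 5. We begin by removing the Poisson equation from the problem.

**Lemma 2.2.** *Let $\sigma\in C^1(\overline\Omega;\mathbb S^{d\times d})$ satisfy $\operatorname{div}\sigma=0$ and $\sigma n=gn$ with $g\in C^\infty(\partial\Omega)$. Then there is $f\in C_c^\infty(\mathbb R^d)$ such that*
$$J'(\Omega)[\chi]=-(\sigma,\varepsilon(\chi))\qquad\text{for all }\chi\in H^1(\Omega;\mathbb R^d).\tag{5}$$
*Suppose that some field admissible in (3) has strain $\sigma/|\sigma|$ almost everywhere on $\{\sigma\ne0\}$. Then the solutions of (3) are exactly the admissible fields with this property.*

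*Proof.* Hopf's lemma gives $\partial_ny_\Omega>0$. Choose $u\in C_c^\infty(\mathbb R^d)$ with $u=0$ and $\partial_nu=g/\partial_ny_\Omega$ on $\partial\Omega$, and set $f=-\Delta u$. Then (5) follows from (1) by integration by parts. For admissible $\chi$ we have $\sigma:\varepsilon(\chi)\le|\sigma|$. Where $\sigma\neq0$, equality holds precisely if $\varepsilon(\chi)=\sigma/|\sigma|$. ∎

Note that (5) implies the compatibility condition.

## 3. Airy functions and a homogeneous solution with unbounded rotation

Let $d=2$ and $\sigma=\operatorname{cof}\nabla^2\psi$, so that $\operatorname{div}\sigma=0$. The condition $\sigma n=gn$ says that the boundary tangent is an eigenvector of $\nabla^2\psi$ with eigenvalue $g$. On a simply connected domain where $\sigma\neq0$, Saint-Venant's compatibility condition shows that $\sigma/|\sigma|$ is a strain if and only if
$$\operatorname{div}\operatorname{div}\frac{\nabla^2\psi}{|\nabla^2\psi|}=0 .\tag{6}$$

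We use polar coordinates $(r,\varphi)$ and write $t=\log r$ and $\psi=e^{U(t,\varphi)}$. In the frame $(e_r,e_\varphi)$ we have $\nabla^2\psi=e^{U-2t}H$, where
$$H_{11}=U_{tt}+U_t^2-U_t,\qquad H_{12}=U_{t\varphi}+(U_t-1)U_\varphi,\qquad H_{22}=U_{\varphi\varphi}+U_\varphi^2+U_t .$$
With $M=H/|H|$, equation (6) becomes
$$(\partial_t^2+\partial_t)M_{11}+2(\partial_t+1)\partial_\varphi M_{12}+(\partial_\varphi^2-\partial_t)M_{22}=0 .\tag{7}$$

We call $U$ *regular* where $H$ is positive definite and $H_{11}>H_{22}$. A *principal line* is a curve tangent to the eigenvectors for the larger eigenvalue of $\nabla^2\psi$. For regular $U$, these are the curves $\varphi=\Phi(t)$ with
$$\Phi'=P(t,\Phi),\qquad P=\tan\Big(\frac12\arctan\frac{2H_{12}}{H_{11}-H_{22}}\Big).\tag{8}$$

We first consider homogeneous solutions, for which $U_t=\lambda>2$ is constant. Put
$$\kappa=\lambda-1,\qquad\nu=\nu(\lambda)=\sqrt{2\kappa+2/\kappa},\qquad\xi=-U_\varphi/\lambda ,$$
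and define $\eta$, $w$ and $Q$ by
$$H=\lambda\kappa\begin{pmatrix}1&-\xi\\-\xi&\eta\end{pmatrix},\qquad w=\eta-\xi^2,\qquad Q=\sqrt{1+2\xi^2+\eta^2}.$$
One integration of (7) gives
$$(\eta/Q)'=2\xi/Q-c\tag{9}$$
with a constant $c$. This constant measures the growth of the rotation. Indeed, if $h'=(1-\eta)/Q$, then the field
$$\theta=c\,r\log r\,e_\varphi+r\big((\eta/Q)\,e_r+h\,e_\varphi\big)\tag{10}$$
has $\varepsilon_{rr}=\eta/Q$, $\varepsilon_{\varphi\varphi}=1/Q$ and, by (9), $\varepsilon_{r\varphi}=\xi/Q$. Thus $\varepsilon(\theta)=\sigma/|\sigma|$.

Equation (9) reads $(1+2\xi^2)\eta'=2\eta\xi\xi'+2\xi Q^2-cQ^3$. Together with the formula for $H_{22}$, it is equivalent to the system
$$\begin{aligned}\xi'&=1+\xi^2-\kappa w,\\(1+2\xi^2)\,w'&=2\xi w\big(\lambda+(\lambda+2)\xi^2-(\lambda-2)w\big)-cQ^3 .\end{aligned}\tag{11}$$
Let $U[\lambda,A,B]$ be the solution with
$$U(t,0)=\lambda t,\qquad\xi(0)=0,\qquad w(0)=e^A/\kappa,\qquad c=\nu B/\kappa .$$
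In particular, $U[\lambda,0,0]=\lambda t$. For any function $U$ we write $\mathbf U=(U_t,U_\varphi,U_{\varphi\varphi},U_{\varphi\varphi\varphi})$. The Cauchy data of $U[\lambda,A,B]$ on $\varphi=0$ are then
$$\mathbf U[\lambda,A,B]=\big(\lambda,\ 0,\ \lambda(e^A-1),\ -\lambda\nu B(1+e^{2A}/\kappa^2)^{3/2}\big).\tag{12}$$
We analyze (11) for large $\lambda$ in the variables $\tau=\nu\varphi$, $X=\nu\xi$ and $Z=\log(\kappa w)$.

**Lemma 3.1.** *Let $m$ be sufficiently large, and let $\kappa\ge m^2/3$, $0<A\le2m^{-1/2}$ and $0\le B\le A/m$. Then $U[\lambda,A,B]$ exists and is regular for $0\le\tau\le4m$. On this interval,*
$$Z-iX=A\big(e^{i(1-A^2/24)\tau}+O(m^{-1/2})\big)\tag{13}$$
*with an absolute constant in the error term.*

*Proof.* Since $\nu^2/2=\lambda-(\lambda-2)/\kappa$, system (11) takes the form
$$X_\tau=1-e^Z+R_1,\qquad Z_\tau=X-Be^{-Z}+R_2 ,\tag{14}$$
where $|R_1|+|R_2|\le C\kappa^{-1}(X^2+Z^2+B)$ for $|X|,|Z|\le1$.

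Set $z=Z-i(X-B)$. As long as $|z|\le2A$, we have $R_1,R_2=O(Am^{-5/2})$, and both $B(1-e^{-Z})$ and $Z^4$ are $O(Am^{-3/2})$. Hence
$$z_\tau=iz+\frac i8(z+\bar z)^2+\frac i{48}(z+\bar z)^3+O(Am^{-3/2}).$$
We apply the usual normal form substitution (cf. [9, Chapter 3])
$$z=\zeta+\tfrac18\zeta^2-\tfrac14|\zeta|^2-\tfrac1{24}\bar\zeta^2+\text{cubic terms}.$$
It removes the quadratic terms, and its cubic terms are chosen to remove all cubic monomials except $|\zeta|^2\zeta$. The coefficient of this monomial is $\frac i4(\frac1{12}-\frac12)+\frac{3i}{48}=-\frac i{24}$. Therefore
$$\zeta_\tau=i(1-|\zeta|^2/24)\,\zeta+O(Am^{-3/2}),\qquad\zeta(0)=A(1+O(m^{-1/2})).$$

For $\tau\le4m$, integration gives first $|\zeta|=A(1+O(m^{-1/2}))$ and then $\arg\zeta=(1-A^2/24)\tau+O(m^{-1/2})$. In particular, $|z|$ never reaches $2A$, and (13) follows. Regularity holds because $w>0$ and $\eta=O(1/\kappa)$. ∎

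**Theorem 3.2.** *For every sufficiently large odd $m$ there are an even integer $\lambda_0$ and numbers $A_0,B_0$ with*
$$\nu(\lambda_0)=m+\tfrac1{12}+O(1/m),\qquad m^{-1/2}\le A_0\le2m^{-1/2},\qquad\frac{A_0}{2m}\le B_0\le\frac{A_0}m ,$$
*such that $U_*=U[\lambda_0,A_0,B_0]$ satisfies*
$$\partial_\varphi U_*(t,\pi)=0,\qquad U_*(t,\pi)=U_*(t,0).\tag{15}$$

*Proof.* Since $d\nu/d\lambda=O(1/\nu)$, an even $\lambda_0$ with the stated property exists. Conditions (15) mean that $X(\nu\pi)=0$ and $\int_0^{\nu\pi}X\,d\tau=0$.

Let $A=am^{-1/2}$ and $B=bA/m$ with $(a,b)\in[1,2]\times[\frac12,1]$. At $\tau=\nu\pi$ the phase in (13) is $m\pi+\omega+O(1/m)$, where
$$\omega=\pi(2-a^2)/24\in[-\pi/12,\pi/24].$$
By (14),
$$\int_0^{\nu\pi}X\,d\tau=Z(\nu\pi)-A+\int_0^{\nu\pi}(Be^{-Z}-R_2)\,d\tau .$$
As $m$ is odd, we obtain
$$\frac1A\Big(X(\nu\pi),\ \int_0^{\nu\pi}X\,d\tau\Big)=(\sin\omega,\ \pi b-1-\cos\omega)+O(m^{-1/2}).$$
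The left-hand side is continuous in $(a,b)$. Its first component has opposite signs on the edges $a=1$ and $a=2$. Its second component has opposite signs on the edges $b=\frac12$ and $b=1$. By the Poincaré–Miranda theorem, the two components have a common zero. ∎

We fix such an $m$ and write $\psi_*=e^{U_*}$ and $\sigma_*=\operatorname{cof}\nabla^2\psi_*$. By (15), the load of $\sigma_*$ on the boundary of the upper half-plane is normal. Since $\lambda_0$ is even, its density is the polynomial $\lambda_0(\lambda_0-1)x_1^{\lambda_0-2}$. Nevertheless, the corresponding field (10), which we call $\theta_*$, contains a logarithm with coefficient
$$c_*=\nu(\lambda_0)B_0/(\lambda_0-1)>0 .$$

We also need a barrier for the principal lines. Define
$$\beta(\lambda)=(m+\tfrac12)\pi/\nu(\lambda),\qquad\lambda\ge\lambda_0-1 .$$
Then $\beta<2\pi$, $\beta(\lambda_0)>\pi$, and $\beta(\lambda)\to0$ as $\lambda\to\infty$. Lemma 3.1 applies to $U[\lambda,\delta A_0,\delta B_0]$ for all $\lambda\ge\lambda_0-1$ and $0<\delta\le1$. At $\varphi=\beta(\lambda)$, the phase in (13) differs from $(m+\frac12)\pi$ by at most $\pi/6+O(1/m)$. For these solutions we therefore have
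$$\xi(\beta(\lambda))\ge\frac{\delta A_0}{2\nu(\lambda)} .\tag{16}$$

## 4. Continuation to a bounded smooth domain

A function is called *flat* at the origin if it and all its derivatives are $O(r^k)$ for every $k$. This section is devoted to the following result.

**Theorem 4.1.** *There are a bounded simply connected $C^\infty$ domain $\Omega\subset\mathbb R^2$ with $\Gamma\subset\partial\Omega$ and $n=-e_2$ on $\Gamma$, and a divergence-free symmetric tensor field $\sigma$ on $\overline\Omega$, such that:*

*(i) $\Omega$ and $\sigma$ are invariant under reflection in the line $x_1=1/2$;*

*(ii) on $\overline\Omega\setminus\{0,e_1\}$, $\sigma$ is smooth and positive definite, and $\sigma/|\sigma|$ satisfies Saint-Venant's condition;*

*(iii) $\sigma-\sigma_*$ is flat at the origin;*

*(iv) $\sigma n=gn$ with $g\in C^\infty(\partial\Omega)$.*

We first show that slowly varying Cauchy data can be continued through a whole sector.

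**Lemma 4.2.** *Consider a family of homogeneous solutions $\bar U$ of (7) on intervals $0\le\varphi\le L$ with $L\le2\pi$. Assume that all values $\bar{\mathbf U}(\varphi)$ lie in one compact set on which the regularity conditions hold. Then there are $R\ge1$, $D_0>0$ and constants $C_k$ with the following property.*

*Let $t_0\in\mathbb R$. Let $\mathbf U_0$ be holomorphic in $|t-t_0|<R$ and real for real $t$, and assume that*
$$D:=\sup_{|t-t_0|<R}|\mathbf U_0(t)-\bar{\mathbf U}(0)|\le D_0$$
*for a member of the family. Then (7) has a regular analytic solution with $\mathbf U(t,0)=\mathbf U_0(t)$ in a rectangle around $\{t_0\}\times[0,L]$. On this segment, for $k\ge1$,*
$$|\nabla^k(U-\bar U)|+|\nabla^kV|\le C_kD,\qquad|\nabla^k(U-\bar U-V)|\le C_kD^2 .\tag{17}$$
*Here $\nabla=(\partial_t,\partial_\varphi)$, and $V$ solves the linearization of (7) at $\bar U$ with data $\mathbf U_0-\bar{\mathbf U}(0)$.*

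*Proof.* The coefficient of $\partial_\varphi^4U$ in (7) is $(1-M_{22}^2)/|H|>0$. Thus (7) expresses $\partial_\varphi^4U$ as an analytic function of the other derivatives of orders one to four.

We use the Cauchy–Kovalevskaya theorem in the quantitative form given by the majorant method [12, Chapter 3]. It provides $\rho,D_1,C>0$, depending only on the compact set, such that the following holds. Suppose that the data on $\varphi=\varphi_1$ are holomorphic in a disk $|t-t_1|<1$ and within $D_1$ of $\bar{\mathbf U}(\varphi_1)$. Then the solution is holomorphic for $|t-t_1|,|\varphi-\varphi_1|<2\rho$, satisfies $|\mathbf U-\bar{\mathbf U}|\le C$ there, and depends holomorphically on parameters in the data.

Multiply the deviation of the data by a complex parameter. Schwarz's lemma then improves the bound $C$ to $C/D_1$ times this deviation. Applying this around all $t_1$ with $|t_1-t_0|<R-1$, we advance by $\rho$ in $\varphi$. In doing so we reduce $R$ by one and multiply $D$ by at most $C/D_1$.

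At most $\lceil2\pi/\rho\rceil$ such steps are needed. Hence, for suitable $R$ and $D_0$, the data
$$\bar{\mathbf U}(0)+\mu\,(\mathbf U_0-\bar{\mathbf U}(0))/D,\qquad|\mu|<2D_0 ,$$
give a solution for which $\mathbf U$ is bounded and holomorphic in $(t,\varphi,\mu)$, with $(t,\varphi)$ in a complex neighborhood of the segment of fixed width. Taylor's formula in $\mu$, evaluated at $\mu=D$, and Cauchy's estimates give (17). Regularity follows after decreasing $D_0$. ∎

Once the additive constant in $U$ is fixed, the solutions for different $t_0$ agree on the intersections of their rectangles, by uniqueness and analytic continuation.

*Proof of Theorem 4.1.* The construction has two parameters. We choose $\Lambda\ge\lambda_0$ at the end of Step 2, and afterwards take $N$ sufficiently large.

**Step 1. The Cauchy data.** Let $E(s)=\pi^{-1/2}\int_{-\infty}^se^{-a^2}da$. With $s=t/N^2+5N$, define
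$$\delta(t)=E(-s),\qquad\lambda(t)=\lambda_0+(\Lambda-\lambda_0)E(s)-(\Lambda-4)E(s-3N).$$
For real $t$ we have $4\le\lambda\le\Lambda$. As $t$ increases from $-\infty$, the amplitude $\delta$ first decays while the degree rises from $\lambda_0$ to almost $\Lambda$. The degree then falls to $4$. Using (12), set
$$\mathbf U^\circ(t)=\mathbf U[\lambda(t),\delta(t)A_0,\delta(t)B_0],\qquad U^\circ(t)=\int_0^t\lambda .$$

We translate these data to Cartesian coordinates, with subscripts on $\psi$ denoting partial derivatives. If $\psi_2=0$ on the positive $x_1$-axis, then
$$\mathbf U(t,0)=\psi^{-1}\big(x_1\psi_1,\ 0,\ x_1^2\psi_{22}-x_1\psi_1,\ x_1^3\psi_{222}\big),\qquad x_1=e^t .\tag{18}$$
Thus $U^\circ$ and $\mathbf U^\circ$ determine values $\mathbf W^\circ(x_1)$ of $(\psi_{11},\psi_{22},\psi_{222})$. We symmetrize them by setting
$$\mathbf W(x_1)=(1-\gamma(x_1))\,\mathbf W^\circ(x_1)+\gamma(x_1)\,\mathbf W^\circ(1-x_1),\qquad\gamma(x_1)=E\Big(\log\frac{x_1}{1-x_1}\Big).$$
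Since $\gamma(1-x_1)=1-\gamma(x_1)$, we have $\mathbf W(1-x_1)=\mathbf W(x_1)$. We will solve (6) with the following data on $(0,1)\times\{0\}$:
$$\psi=\int_0^{x_1}(x_1-a)W_1(a)\,da,\qquad\psi_2=0,\qquad\psi_{22}=W_2,\qquad\psi_{222}=W_3 .\tag{19}$$

Let $\mathbf U_0$ be the vector (18) for the data (19). We claim that for each $R\ge1$ there are $C_R$ and $t_R$, *independent of $\Lambda$ and $N$*, such that
$$|\mathbf U_0(t)-\mathbf U^\circ(t)|\le C_R\,e^{-(\operatorname{Re}t)^2/4}\qquad\text{for }\operatorname{Re}t\le t_R,\ |\operatorname{Im}t|\le R ,\tag{20}$$
provided $N$ is large in terms of $R$ and $\Lambda$.

For such $N$ we have $\lambda\le5$ for real $t\ge-N^3$, and $\Lambda\le|t|^{1/2}$ for $t\le-N^3$. Hence $4\le\lambda(t)\le5+|t|^{1/2}$ on the real axis. Moreover, $\dot\lambda$ and $\dot\delta$ are uniformly small in the strip $|\operatorname{Im}t|\le R$. For $\operatorname{Re}t\le-1$ it follows that $\mathbf W^\circ(e^t)$ and $\mathbf W^\circ(1-e^t)$ are bounded, and that
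$$|e^{-U^\circ(t)}|\le Ce^{5|t|+|t|^{3/2}},\qquad|\gamma(e^t)|\le Ce^{-(\operatorname{Re}t)^2/2}.$$
The last bound therefore holds for $\mathbf W-\mathbf W^\circ$ as well. By integration along rays from $x_1=0$, it also holds for the resulting changes of $\psi$ and $\psi_1$. Inserting this into (18) proves (20).

**Step 2. The range $t\ge-N^3$.** We show that there is $\beta_*\in(0,1/4]$, independent of $\Lambda$, with the following property for large $N$. Every principal line with $0<\Phi(-N^3)\le\beta_*$ reaches the line $x_1=1/2$. Along it, $x_2>0$ and both $x_1$ and $r$ increase. Between it and $\Gamma$, the solution $\psi$ is analytic with positive definite Hessian.

Apply Lemma 4.2 with $\bar U=4t$ and $L=1$. For $-N^3\le t\le t_R-R$, estimate (20) bounds the deviation on the disk around $t$ by
$$D(t)\le Ce^{-(|t|-R)^2/4}+C_\Lambda e^{-N^2},$$
where $C$ does not depend on $\Lambda$. If $D(t)\le D_0$, then (17) and $P(t,0)=0$ give $|P(t,\varphi)|\le C'D(t)\varphi$. We fix $t_*\le\min\{t_R-R,-2\}$, independent of $\Lambda$, such that for large $N$
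$$D\le\min\{D_0,1/C'\}\ \text{ on }[-N^3,t_*],\qquad C'\int_{-N^3}^{t_*}D\,dt\le\log2 .$$
Then $0<\Phi\le2\beta_*$ on this interval, and $x_1=e^t\cos\Phi$ increases.

Now let $I_*=[e^{t_*}/2,\,1-e^{t_*}/2]$. As $N\to\infty$, the data $\mathbf W$ converge uniformly in a fixed complex neighborhood of $I_*$ to
$$\big((1-\gamma)x_1^2+\gamma(1-x_1)^2\big)\,(12,4,0).$$
This limit does not depend on $\Lambda$, and affine terms in $\psi$ do not affect (6). The Cauchy–Kovalevskaya theorem in Cartesian coordinates therefore gives a solution on a rectangle $I_*\times[-h_*,h_*]$. There $\nabla^2\psi$ is positive definite, $\psi_{11}>\psi_{22}$, and the slope of the principal lines is at most $C_*|x_2|$ in modulus. The constants $h_*$ and $C_*$ do not depend on $\Lambda$ or $N$. Gronwall's inequality now proves the assertion for sufficiently small $\beta_*$.

Up to an affine function of $x_1$, the function $\psi(1-x_1,x_2)$ has the same Cauchy data as $\psi$. Hence $\nabla^2\psi$ and its principal lines are reflection symmetric in the rectangle.

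We now fix $\Lambda$ such that $\beta(\Lambda)\le\beta_*/2$. From here on, constants may depend on $\Lambda$.

**Step 3. The range $-4N^3\le t\le-N^3$.** Here $N\le s\le4N$, so that $\delta=O(e^{-N^2})$. At a point $t_0$, we apply Lemma 4.2 with $\bar U=\lambda(t_0)t$ and $L=1$. On the disk around $t_0$,
$$\mathbf U_0(t)-\bar{\mathbf U}(0)=\big(\dot\lambda(t_0)(t-t_0),0,0,0\big)+O(N^{-4}),\qquad\dot\lambda=O(N^{-2}).$$

At $\bar U$ we have $H=\lambda\operatorname{diag}(\kappa,1)$. Put $\mathcal L=\partial_t^2+\lambda\partial_t-\kappa\partial_\varphi^2$, with coefficients frozen at $t_0$. Up to a common constant factor, the variations of $M_{11}$, $M_{12}$ and $M_{22}$ in the direction $V$ are
$$\mathcal LV,\qquad(1+\kappa^2)(\partial_t+\kappa)V_\varphi,\qquad-\kappa\mathcal LV .$$
The linearization of (7) is therefore
$$\mathcal L^2V+2(1+\kappa^2)(\partial_t+1)(\partial_t+\kappa)V_{\varphi\varphi}=0 .$$
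Its solution with data $(t-t_0,0,0,0)$ is $\frac12(t-t_0)^2+v(\varphi)$, where $\kappa^2v''''+2\kappa(1+\kappa^2)v''+\lambda^2=0$. This gives
$$v'(\varphi)=-\frac{\lambda^2}{2\kappa(1+\kappa^2)}\Big(\varphi-\frac{\sin\nu\varphi}\nu\Big).$$
From (8), (17) and $\lambda\ge4$ we obtain
$$P=\frac{\kappa\dot\lambda\,v'(\varphi)}{\lambda(\lambda-2)}+O(N^{-4}),\qquad|P|\le\frac{2|\dot\lambda|}{(\lambda-1)^2}\,\varphi+CN^{-4}.$$

The positive part of $\dot\lambda$ has integral at most $\Lambda E(-N)$ over the present range. Consequently
$$\int_{-4N^3}^{-N^3}\frac{2|\dot\lambda|}{(\lambda-1)^2}\,dt\le\int_4^\infty\frac{2\,d\lambda}{(\lambda-1)^2}+o(1)=\frac23+o(1).$$
The term $CN^{-4}$ has integral $O(1/N)$. Since $e^{2/3}<2$ and $\lambda(-4N^3)\to\Lambda$, Gronwall's inequality shows for large $N$ that
$$0<\Phi(-4N^3)\le\beta(\lambda(-4N^3))\quad\Longrightarrow\quad0<\Phi\le\beta_*\ \text{ on }[-4N^3,-N^3].\tag{21}$$

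**Step 4. The range $t\le-4N^3$.** Here $s\le N$ and $\lambda\ge\lambda_0-1$. We apply Lemma 4.2 to the family
$$U[\lambda,\delta A_0,\delta B_0],\qquad\lambda_0-1\le\lambda\le\Lambda,\quad0\le\delta\le1,\quad L=\beta(\lambda).$$
At each $t$ we compare with the member whose parameters are $\lambda(t)$ and $\delta(t)$.

For $s\le0$ we have $D(t)+|\dot\lambda(t)|\le CN^{-2}$ and $\delta\ge1/2$. For $0\le s\le N$ we have $D(t)+|\dot\lambda(t)|\le CN^{-2}e^{-s^2}$ and $e^{-s^2}\le C(1+s)E(-s)$. In both cases these bounds absorb the error (20), which is $O(e^{-N^6})$. Hence
$$D(t)+|\dot\lambda(t)|\le C\delta(t)/N .$$
For large $N$, the solution thus exists and is regular for $0\le\varphi\le\beta(\lambda(t))$.

By (16), the comparison solution satisfies $P\le-c_2\delta$ at $\varphi=\beta(\lambda)$, with $c_2>0$ independent of $N$. Using (17), we conclude for large $N$ that
$$P\big(t,\beta(\lambda(t))\big)\le-c_2\delta(t)+C\delta(t)/N<\frac d{dt}\beta(\lambda(t)).\tag{22}$$
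Since also $P(t,0)=0$, a principal line cannot leave the region $0<\varphi<\beta(\lambda(t))$ as $t$ increases through this range. We now fix $N$.

**Step 5. The principal line issuing from the origin.** As $t\to-\infty$, the data $\mathbf U_0$ approach those of $U_*$ with an error $O(e^{-c_3t^2})$ for some $c_3>0$, uniformly on the disks of Lemma 4.2. By (17), $U-U_*$ equals a constant plus a function which is $O(e^{-c_3t^2})$ together with all its derivatives. We multiply $\psi$ by a positive number to remove the constant.

By (15) and $\beta(\lambda_0)>\pi$, the function $P$ is defined near $\varphi=\pi$ for very negative $t$. There it is uniformly Lipschitz in $\varphi$ and satisfies
$$|P(t,\varphi)|\le C|\varphi-\pi|+Ce^{-c_3t^2}.$$
For $t<0$ we have $\int_{-\infty}^te^{-c_3a^2}da\le e^{-c_3t^2}/(2c_3|t|)$. Therefore, for sufficiently negative $t_1$, the map
$$\Phi\mapsto\pi+\int_{-\infty}^tP(a,\Phi(a))\,da$$
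is a contraction of the set $\{\Phi:\sup_{t\le t_1}e^{c_3t^2}|\Phi-\pi|\le1\}$ in this weighted norm. Its fixed point solves (8). Differentiating (8) repeatedly shows that $\Phi-\pi$ is flat as a function of $r$. By (22), (21) and Step 2, this principal line continues to $x_1=1/2$, and $0<\Phi<2\pi$ throughout.

**Step 6. The domain.** The principal line just constructed is a simple arc, because $r$ increases along it. It meets $\Gamma$ only at the origin and the line $x_1=1/2$ only at its endpoint. By Step 2, it continues analytically into its mirror image. These two arcs and $\Gamma$ form a Jordan curve, and we let $\Omega$ be its interior.

The left half of $\Omega$ lies between $\Gamma$ and the principal line, where $\psi$ has been constructed. There we set $\sigma=\operatorname{cof}\nabla^2\psi$, and we extend $\sigma$ by reflection. This gives (i)–(iii). All three arcs are principal lines, so $\sigma n=gn$, where $g$ is the larger eigenvalue of $\sigma$.

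It remains to check the smoothness of $\partial\Omega$ and $g$ at the origin; the point $e_1$ then follows by symmetry. The two branches of $\partial\Omega$ at the origin are
$$r\mapsto(r,0)\qquad\text{and}\qquad r\mapsto(-r,0)+\text{flat terms}.$$
Together they form a regular $C^\infty$ curve with parameter $\pm r$. By (15), on both branches
$$g=\lambda_0(\lambda_0-1)\,r^{\lambda_0-2}+\text{flat terms}.$$
Since $\lambda_0$ is even, $g$ is a smooth function of this parameter. ∎

## 5. The shape gradients in the limit $p\to1$

*Proof of Theorem 2.1.* Choose $m$ so large that $\lambda_0\ge k+4$. Take $\Omega$ and $\sigma$ from Theorem 4.1. Properties (i)–(iii) give $\sigma\in C^{\lambda_0-3}(\overline\Omega)$ and
$$|\sigma(x)|\ge C^{-1}\operatorname{dist}(x,\{0,e_1\})^{\lambda_0-2}.\tag{23}$$
We choose $f$ according to Lemma 2.2.

**The steepest descent direction.** Since $\Omega$ is simply connected, there is a field $\theta_1$, smooth on $\overline\Omega\setminus\{0,e_1\}$, with $\varepsilon(\theta_1)=\sigma/|\sigma|$. By (iii), the strain of $\theta_1-\theta_*$ is flat at the origin. The second derivatives of a vector field are linear combinations of the first derivatives of its strain. Hence $\theta_1-\theta_*$ is Lipschitz near the origin, and (10) gives (4).

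The same argument applies at $e_1$, so $\theta_1\in W^{1,q}$ for all $q<\infty$. After subtracting a rigid body mode we have $\theta_1\in\Theta^2$. By Lemma 2.2 and Korn's inequality, $\theta_1$ is the only solution of (3). This proves (b) and the first part of (a).

**Convergence.** Write $\varepsilon_p=\varepsilon(\theta_p)$ and let $p^*\ge3$. The Euler–Lagrange equation of (2) gives $\|\varepsilon_p\|_{L^{p^*}}^{p^*}=(\sigma,\varepsilon_p)$, and therefore
$$\|\varepsilon_p\|_{L^{p^*}}\le\|\sigma\|_{L^p}^{p-1}\to1\qquad\text{as }p\to1 .\tag{24}$$
Comparison with $\theta_1$ in (2) gives
$$\frac1{p^*}\|\varepsilon_p\|_{L^{p^*}}^{p^*}-(\sigma,\varepsilon_p)\le\frac{|\Omega|}{p^*}-\|\sigma\|_{L^1}.\tag{25}$$
By Young's inequality,
$$\tfrac12|\sigma||\varepsilon_p|^2\le\tfrac1{p^*}|\varepsilon_p|^{p^*}+\tfrac12|\sigma|^{p^*/(p^*-2)} .$$
Combining this with (25), $\sigma=|\sigma|\varepsilon_1$ and the boundedness of $\sigma$, we find
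$$\frac12\int_\Omega|\sigma|\,|\varepsilon_p-\varepsilon_1|^2dx\le\frac{|\Omega|}{p^*}+\frac12\int_\Omega\big(|\sigma|^{p^*/(p^*-2)}-|\sigma|\big)dx\le\frac C{p^*}.$$

We split $\Omega$ at distance $r=(p^*)^{-1/\lambda_0}$ from $\{0,e_1\}$. Using (24) on the inner part and (23) on the outer part, we obtain
$$\|\varepsilon_p-\varepsilon_1\|_{L^1}\le Cr+Cr^{1-\lambda_0/2}(p^*)^{-1/2}\le C(p^*)^{-1/\lambda_0}.$$
Fix $q\in(1,\infty)$. By (24), $\varepsilon_p$ is bounded in $L^{2q}$ for $p^*\ge2q$. Interpolation and Korn's inequality give $\|\theta_p-\theta_1\|_{W^{1,q}}\le C_q(p^*)^{-a_q}$ with some $a_q>0$. This completes the proof of (a).

**Growth of the gradients.** Put $h=(p^*)^{-a_3}$. The Sobolev embedding gives $\|\theta_p-\theta_1\|_{L^\infty}\le Ch$. With (4) it follows that
$$|(\theta_p(he_1)-\theta_p(0))\cdot e_2|\ge c_*h|\log h|-Ch .$$
For small $h$, the sector $\{0<r<h,\ 0<\varphi<\pi/2\}$ lies in $\Omega$. Morrey's inequality with exponent $3$ on this sector, followed by Hölder's inequality, bounds the left-hand side by $Ch^{1-2/p^*}\|\nabla\theta_p\|_{L^{p^*}}$. Since $h^{2/p^*}\to1$, we obtain (c).

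**The best approximation.** By (5), $S_1=K+\sigma$ belongs to $\Sigma^1$, and it is of class $C^k$. Any $T\in\Sigma^1$ satisfies
$$(T-K,\varepsilon(\chi))=(\sigma,\varepsilon(\chi))\qquad\text{for all smooth }\chi .\tag{26}$$

We extend (26) to $\chi=\theta_1$. On $r\le|x|\le2r$, the field $\theta_1$ differs by $O(r)$ from the rigid body mode $\theta_1(0)+c_*\log r\,x^\perp$. Using a cutoff on this annulus, we replace $\theta_1$ by that mode on $|x|\le r$, and we do the same at $e_1$. This produces smooth fields whose strains are uniformly bounded and converge pointwise to $\varepsilon_1$ as $r\to0$. Dominated convergence in (26) gives
$$\|T-K\|_{L^1}\ge(T-K,\varepsilon_1)=\|\sigma\|_{L^1}.$$
Thus $S_1$ is a best approximation.

Equality forces $T-K=\mu\sigma$ with a locally integrable function $\mu\ge0$. By (26), $0=\operatorname{div}(\mu\sigma)=\sigma\nabla\mu$ in the sense of distributions. Since $\sigma$ is smooth and invertible in $\Omega$, $\mu$ is constant, and hence $\mu=1$. This proves (d). ∎

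**Remark 5.1.** The loss of regularity is caused by the symmetry constraint. If $\varepsilon(\chi)$ is replaced by $\nabla\chi$ in the norm in (2), as in [15], the argument for (24) bounds the $L^{p^*}$ norm of the full gradient of the minimizer by $1+o(1)$. For the same $\Omega$ and $f$, every limit of those shape gradients is therefore Lipschitz.

**Remark 5.2.** The singularity lies in the normal component, so no tangential correction removes it. It is also visible in the updated shape. For every step size $\alpha>0$, (4) gives
$$(\mathrm{id}+\alpha\theta_1)(x)-(\mathrm{id}+\alpha\theta_1)(0)=\alpha c_*\log|x|\,x^\perp+O(|x|).$$
However small the step is, it turns the boundary tangent at the origin through a right angle.

## 6. Extension to higher dimensions

**Theorem 6.1.** *For every $d\ge3$ there are a bounded $C^\infty$ domain $\Omega\subset\mathbb R^d$, diffeomorphic to a ball, and $f\in C_c^\infty(\mathbb R^d)$ with the following properties. The compatibility condition holds, problem (3) has solutions, and none of them has a Lipschitz normal component on $\partial\Omega$. Moreover, $\|\nabla\theta_p\|_{L^{p^*}(\Omega)}\to\infty$ as $p\to1$.*

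*Proof.* Denote the planar objects of Section 5 by $\Omega'$, $\sigma'$ and $\theta'$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. Let $F$ be a diffeomorphism of the plane which maps $\Omega'$ onto the unit disk. Let $b:[0,\infty)\to[0,\infty)$ be smooth and convex, and let it vanish exactly on $[0,1]$. Then
$$\Omega=\{x:\ |F(x')|^2+b(|x''|)<1\}$$
is a diffeomorphic image of a smooth bounded convex domain. It is contained in $\Omega'\times\mathbb R^{d-2}$ and coincides with this cylinder for $|x''|\le1$.

Choose a smooth function $a(x'')\ge0$ which is positive exactly for $|x''|<1/2$, and set
$$\sigma(x)=a(x'')\begin{pmatrix}\sigma'(x')&0\\0&0\end{pmatrix},\qquad\theta(x)=(\theta'(x'),0).$$
After a rigid body mode is subtracted from $\theta$, all assumptions of Lemma 2.2 hold. Hence $\theta$ solves (3), and every solution agrees with $\theta$ up to a rigid body mode on the connected set $\Omega'\times\{|x''|<1/2\}$. By (4), its normal component is not Lipschitz.

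Suppose that $\|\nabla\theta_p\|_{L^{p^*}}$ stays bounded along a sequence $p\to1$. A subsequence then converges weakly in every $W^{1,q}$ to a Lipschitz field. The derivations of (24) and (25) apply unchanged. By (24) the limit is admissible in (3), and by (25) it is optimal. This is a contradiction. ∎

These domains and right-hand sides are specially constructed. They rule out a Lipschitz regularity theorem based on smoothness of the data alone. They do not show that the singularity is generic, and we leave open whether it can occur on convex domains or for analytic data.
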